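# $\mathcal S$-DAGs and the Complexity of Finding Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network on a digraph is a system of equations over an alphabet of size $q$ that prescribes the value of each vertex as a function of the values of its out-neighbours. We show that $\mathcal S$-DAG-width determines, up to an additive one in the exponent, the cost of solving random networks in small parallel time. For every fixed digraph of $\mathcal S$-DAG-width $k$, a parallel random access machine solves a uniformly random network with high probability in constant time using $q^{k+o(1)}$ processors. With $q^{k-1-\varepsilon}$ processors it needs time $\Omega(\log q/\log\log q)$. This lower bound is unconditional.

We also separate $\mathcal S$-DAG-width from directed treewidth for sequential algorithms. Networks in which no subsystem has two solutions for the same outside values can be solved in polynomial time on digraphs of bounded $\mathcal S$-DAG-width. Under the randomised Exponential Time Hypothesis, they cannot be solved in time $N^{o(\log N)}$ on digraphs of directed treewidth one, where $N$ is the input size.

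## 1 Introduction

Treewidth owes its place in algorithmics to two kinds of theorems. The first kind says that small width makes a problem easy. The second says that nothing else does: for binary constraint satisfaction, bounded treewidth is the only restriction on the constraint graph that yields tractability, and treewidth nearly determines the exponent of the running time, both under standard hypotheses [Gro07, Mar10].

For directed treewidth [Ree99, JRST01] and DAG-width [BDH+12] there are a few theorems of the first kind, and there are general limits on what can be expected [GHK+16]. We are not aware of a theorem of the second kind. Even problems that are directed by nature tend to lead back to undirected treewidth. For example, Jiang and Safari [JS10] studied pure Nash equilibria of games in which every player depends on boundedly many others. Under a standard hypothesis, the tractable classes are those of bounded treewidth, after repeatedly removing players on whom nobody depends.

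The parameter $\mathcal S$-DAG-width of Hatzel, Rabinovich and Wiederrecht (see [Hat23]) is defined through directed separations and has a tangle duality. It is bounded on classes of bounded DAG-width, and classes on which it is bounded have bounded directed treewidth. Hatzel and Schröder [HS24] showed how to compute it and used it to solve parity games. They suggested looking at problems that are intractable for bounded directed treewidth but may be tractable for the stronger measures. Parity games are not known to be such a problem.

In this paper we give such a problem, and we prove a theorem of the second kind for it in a parallel model of computation.

A *network* on a digraph $D$ over the alphabet $[q]$ consists of one equation
$$x_v=f_v\big(x|_{N^+(v)}\big)$$
for every vertex $v$, where $f_v$ is given as a table. The solutions are called *fixed points*. To *solve* the network is to find a fixed point or to report that there is none. In a *random network* all table entries are independent and uniform. This is the distribution of the best-response tables of a random graphical game [DDM11], whose pure Nash equilibria are the fixed points.

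Our main result, proved in Section 4, concerns randomised parallel random access machines (PRAMs) with concurrent reads and writes and words of $O(\log q)$ bits. The digraph is fixed, $q$ tends to infinity, and the machine has to succeed with probability $1-o(1)$.

**Theorem 1.** *Let $D$ be a digraph of $\mathcal S$-DAG-width $k$ and let $\varepsilon>0$.*

1. *A PRAM can solve random networks on $D$ in $O(1)$ rounds with $q^k(\log q)^{O(1)}$ processors.*
2. *Every PRAM that solves random networks on $D$ with at most $q^{k-1-\varepsilon}$ processors needs $\Omega(\log q/\log\log q)$ rounds. If $D$ is strongly connected, this holds already for deciding whether a fixed point exists.*

The proof extracts an $\mathcal S$-DAG from the computation of an arbitrary fast machine.

There is also a worst-case formulation. The *ambiguity* of a network is the largest number of solutions that the equations of a vertex set $R$ can have once the values outside $R$ are fixed. For instance, causal models that have a unique solution under every intervention [Hal00] have ambiguity one.

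**Corollary 2.** *For a class $\mathcal C$ of digraphs the following are equivalent, where hidden constants may depend on $D$.*

1. *$\mathcal C$ has bounded $\mathcal S$-DAG-width.*
2. *There is a $c$ such that, for every $D\in\mathcal C$, a PRAM with $O(q^c)$ processors solves all networks on $D$ of ambiguity at most $q$ in $O(1)$ rounds.*
3. *There is a $c$ such that, for every $D\in\mathcal C$, a PRAM with $O(q^c)$ processors solves random networks on $D$ in $o(\log q/\log\log q)$ rounds.*

In Sections 3 and 5 we consider sequential algorithms, with the digraph as part of the input.

**Theorem 3.** *Given random access to the tables, all fixed points of a network of ambiguity $a$ on an $n$-vertex digraph of $\mathcal S$-DAG-width $k$ can be listed in time $a\,q^k\,n^{O(k)}(\log q)^{O(1)}$.*

**Theorem 4.** *Assume the randomised Exponential Time Hypothesis. Consider networks promised to have ambiguity one, on digraphs of directed treewidth one and out-degree at most four. The existence of a fixed point cannot be decided in time $N^{o(\log N)}$, where $N$ is the input size. Nor can it be decided in time $f(D)\,q^{o(k)}$ for any function $f$, where $k$ is the $\mathcal S$-DAG-width of the digraph $D$.*

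To our knowledge, this is the first problem shown to be polynomial for bounded $\mathcal S$-DAG-width, and hence for bounded DAG-width, but not for bounded directed treewidth. We do not know whether every class of unbounded $\mathcal S$-DAG-width is hard for sequential algorithms.

The method behind Theorem 1 comes from circuit complexity. Rossman [Ros08], Amano [Ama10] and Li, Razborov and Rossman [LRR17] proved average-case lower bounds for subgraph isomorphism by planting a copy of the pattern and tracking the parts of it to which each gate is sensitive. This leads to the *union sequences* of [LRR17]. Rosenthal [Ros19] gave nearly matching upper bounds by computing joins along such sequences.

Our starting point is that $\mathcal S$-DAGs are exactly the union sequences for the function $R\mapsto|N^+(R)|$, and that this function is the exponent of the expected number of solutions of $R$. We also need a version of the sensitivity argument for machines with random access. Out-degrees may be far larger than the width, so a machine may read only a vanishing fraction of its input.

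## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$ and assume $q\ge2$. Logarithms are binary.

### 2.1 Digraphs and directed separations

Throughout, $D$ is a finite loopless digraph with vertex set $V$, and $n=|V|\geq1$. For $R\subseteq V$, let $N^+(R)$ be the set of vertices outside $R$ that have an in-neighbour in $R$. We put
$$N^+[R]=R\cup N^+(R),\qquad \partial(R)=|N^+(R)|.$$

A *separation* $(A\to B)$ is a pair with $A\cup B=V$ and no edge from $B\setminus A$ to $A\setminus B$. We write $(A\to B)\le(A'\to B')$ if $A\subseteq A'$ and $B\supseteq B'$. The separations form a lattice with meet $(A\cap A'\to B\cup B')$ and join $(A\cup A'\to B\cap B')$.

### 2.2 $\mathcal S$-DAGs and union sequences

An *$\mathcal S$-DAG* for $D$ is a non-empty DAG $T$ of out-degree at most two with a labelling $\sigma$ of its edges by separations, such that $\sigma(s,t)\le\sigma(t,u)$ for consecutive edges. For a node $t$ we use the following notation.

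- $\mathrm{top}(t)$ is the join of the labels entering $t$, or $(\varnothing\to V)$ if $t$ is a source.
- $\mathrm{bot}(t)$ is the meet of $\mathrm{top}(u)$ over the children $u$ of $t$, or $(V\to\varnothing)$ if $t$ is a sink.
- $\mathrm{bag}(t)$ is the intersection of the first side of $\mathrm{bot}(t)$ with the second side of $\mathrm{top}(t)$.

The *width* is the largest size of a bag. The *$\mathcal S$-DAG-width* of $D$ is the least width of an $\mathcal S$-DAG for $D$. If it equals $k$, an $\mathcal S$-DAG of width $k$ can be computed in time $n^{O(k)}$ [HS24].

A *union sequence* is a sequence $\varnothing=R_0,R_1,\dots,R_m=V$ in which every $R_i$ with $i\ge1$ is obtained by one of two steps.

- A *union step* forms $R_i=R_j\cup R_l$ with $j,l<i$. It has cost $\partial(R_i)$.
- A *vertex step* forms $R_i=R_j\cup\{v\}$ with $j<i$ and $v\notin R_j$. It has cost $\partial(R_i)+1$.

The *width* of the sequence is the largest cost of a step.

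**Lemma 5.** *The $\mathcal S$-DAG-width of $D$ equals the least width of a union sequence. An $\mathcal S$-DAG can be turned into a union sequence of no larger width in polynomial time.*

*Proof.* Take an $\mathcal S$-DAG. For a node $t$ write $\mathrm{top}(t)=(A_t\to B_t)$ and $R_t=V\setminus A_t$. Let $Q_t$ be the union of the sets $R_u$ over the children $u$ of $t$. Then $\mathrm{bag}(t)=B_t\setminus Q_t$.

For every child $u$ we have $\mathrm{top}(t)\le\sigma(t,u)\le\mathrm{top}(u)$, so $Q_t\subseteq R_t$. Since $\mathrm{top}(t)$ is a separation, $N^+[R_t]\subseteq B_t$. Therefore
$$N^+[X]\setminus Q_t\subseteq\mathrm{bag}(t)\qquad\text{whenever }Q_t\subseteq X\subseteq R_t .$$
Process the nodes with children before parents. At $t$, form $Q_t$ by a union step and then add the vertices of $R_t\setminus Q_t$ one at a time. Each of these steps has cost at most $|\mathrm{bag}(t)|$. At a source we obtain $V$.

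Conversely, take a union sequence. We may assume that its sets are distinct and that each set other than $V$ is used in a later step. Let $T$ have these sets as nodes, with edges from each set to the one or two sets from which it is formed. Label every edge entering $R$ with $(V\setminus R\to N^+[R])$. This is an $\mathcal S$-DAG. The bag of $R$ is $N^+(R)$ after a union step, $N^+(R)\cup\{v\}$ after a step adding $v$, and empty for $R=\varnothing$. ∎

### 2.3 Networks

A network $F$ on $D$ is a family of functions $f_v\colon[q]^{N^+(v)}\to[q]$. An *entry* is a pair $(v,\alpha)$ with $\alpha\in[q]^{N^+(v)}$, and its value in $F$ is $f_v(\alpha)$. We denote the set of entries by $\mathcal E$. An assignment $x$ *reads* the entry $(v,x|_{N^+(v)})$ at $v$. The set of *solutions* of $R\subseteq V$ is
$$\mathrm{Sol}(R)=\big\{x\in[q]^{N^+[R]} : x_v=f_v(x|_{N^+(v)})\text{ for all }v\in R\big\}.$$
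The fixed points are the members of $\mathrm{Sol}(V)$. The *ambiguity* of $F$ is the maximum, over all $R$ and all $z\in[q]^{N^+(R)}$, of the number of solutions of $R$ that extend $z$. If it is at most $a$, then
$$|\mathrm{Sol}(R)|\le a\,q^{\partial(R)}.\tag{1}$$

**Lemma 6.** *In a random network, let $X$ be the number of solutions of $R$ extending a given $z\in[q]^{N^+(R)}$. Then $\mathbb EX=1$ and $\mathbb EX^m\le(m!)^n$ for all $m\geq 1$. Consequently, a random network has a fixed point with probability at least $2^{-n}$. For fixed $D$, its ambiguity is $O(\log^nq)$ with probability $1-o(1)$.*

*Proof.* Each of the $q^{|R|}$ extensions of $z$ is a solution with probability $q^{-|R|}$, so $\mathbb EX=1$.

Condition on given extensions $x^1,\dots,x^{m-1}$ being solutions. This fixes the entries they read at vertices of $R$ and leaves the other entries independent and uniform. Classify an extension $y$ by recording, for each $v\in R$, the least $i$ such that $y$ and $x^i$ read the same entry at $v$, or that no such $i$ exists. There are at most $m^n$ classes.

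Fix a class, and let $U$ be the set of vertices of $R$ with no such $i$. A solution in this class has prescribed values on $R\setminus U$. So the class contains at most $q^{|U|}$ candidates, each of which is a solution with conditional probability $q^{-|U|}$. The conditional expectation of $X$ is therefore at most $m^n$, which gives $\mathbb EX^m\le m^n\,\mathbb EX^{m-1}$.

For $R=V$ we obtain $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge2^{-n}$. By Markov's inequality, $\Pr[X\ge2m^n]\le2^{-m}$. The last claim follows by taking $m=\lceil(n+1)\log q\rceil$ and a union bound over the at most $2^nq^n$ pairs $(R,z)$. ∎

### 2.4 Parallel machines

Fix $D$ and a constant $b$. A *PRAM* has $P\le q^b$ processors and a shared memory. Processor states, addresses and cell contents are *words* of at most $b\log q$ bits. The memory has one read-only cell for each entry of the input network. All other cells are initially *blank*.

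In a round, every processor reads a cell determined by its state and moves to a new state. It may then write a non-blank value to a cell, with value and cell determined by the new state. If several processors write to the same cell, the one with the smallest index succeeds. The output is a function of the final state of the first processor.

The transition functions are arbitrary and may depend on $q$, the processor and the round. A randomised machine is a distribution over deterministic ones. In statements about PRAMs, $q$ is large, and hidden constants may depend on $D$ and $b$ but not on $q$, $P$ or the number of rounds.

Circuits have unbounded fan-in AND and OR gates, and NOT gates. A *$p$-random restriction* independently leaves each variable free with probability $p$ and otherwise sets it to a uniform bit. We use the following standard consequence of Håstad's switching lemma.

**Theorem 7** ([Hås86]; see [O'D14, Chapter 4]). *There is an absolute constant $c_0$ such that, for all $s,d\ge2$ and $0<\eta\le1/2$, there is a $p\ge(c_0\log(s/\eta))^{-c_0d}$ with the following property. Under a $p$-random restriction, a Boolean function with a circuit of size $s$ and depth $d$ has a decision tree of depth at most $\log(2/\eta)$ with probability at least $1-\eta$.*

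## 3 Solving networks on $\mathcal S$-DAGs

Both algorithms in this section compute solution sets along a union sequence of width $k$, starting from the empty assignment.

For a vertex step $R=R'\cup\{v\}$, we extend each solution of $R'$ to $N^+[R]$ in all possible ways and test the equation of $v$. Each solution has
$$q^{\partial(R)+1-\partial(R')}\tag{2}$$
extensions.

For a union step $R=R_1\cup R_2$, we call the restriction of a solution to $N^+[R_1]\cap N^+[R_2]$ its *key*. The solutions of $R$ correspond bijectively to the pairs in $\mathrm{Sol}(R_1)\times\mathrm{Sol}(R_2)$ with equal keys.

*Proof of Theorem 3.* Compute an $\mathcal S$-DAG of width $k$ by [HS24]. Lemma 5 turns it into a union sequence of length $n^{O(k)}$. By (1) and (2), a vertex step tests at most $aq^k$ assignments. In a union step we sort both lists by key and output the matching pairs. By (1), the two lists and the output each have at most $aq^k$ members. Every step thus takes time $aq^k(n\log q)^{O(1)}$. The algorithm does not need to know $a$. ∎

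In constant parallel time we cannot sort, so we use random placement instead.

**Lemma 8.** *Let $D$ be a fixed digraph of $\mathcal S$-DAG-width $k$ and let $1\le a\le q^n$ be an integer. There is a PRAM with $O(aq^k\log^4q)$ processors that solves every network on $D$ of ambiguity at most $a$ in $O(1)$ rounds, with error probability $O(1/\log q)$.*

*Proof.* Fix a union sequence of width $k$. Put $L=\lceil\log q\rceil$ and $M=aq^k$. For every set $R$ of the sequence we fill an array of $Laq^{\partial(R)}$ cells with blanks and distinct members of $\mathrm{Sol}(R)$. At the end we output any member of the array for $V$, or report that there is no fixed point if this array is blank. It suffices to show that, for a given fixed point $x$, each step loses the restriction of $x$ with probability $O(1/L)$. Every step uses fresh memory.

Suppose that some processors hold members of $\mathrm{Sol}(R)$. To store them, each such processor writes its index to a cell addressed by its solution, and continues only if it reads its own index back. This removes duplicates. The remaining processors write their solutions to random cells of the array. By (1), a given solution suffers a collision with probability at most $1/L$.

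In a vertex step we use one processor for each cell of the old array and each extension. By (2), this needs at most $LM$ processors.

Consider a union step $R=R_1\cup R_2$. For a stored solution $y$ of $R_1$, let $w(y)$ be the number of stored solutions of $R_2$ with the same key. Then $\sum_yw(y)\le M$. We do the following in parallel for all powers of two $s\le2LM$.

1. Reserve $s$ cells for each key. Every stored solution of $R_2$ is written to a random cell reserved for its key.
2. Call a stored solution $y$ of $R_1$ *active* if one of the first $\min(s,L^2)$ cells for its key is non-blank. This has probability at most $L^2w(y)/s$, so the expected number of active solutions is at most $L^2M/s$.
3. Write each active solution to a random cell of an auxiliary array of length $\lceil L^3M/s\rceil$.
4. Give each cell of the auxiliary array $s$ processors. They combine its solution with the contents of the $s$ cells for its key.

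We then store all resulting solutions of $R$. There are $O(L)$ values of $s$, and each uses $O(L^3M)$ processors for $O(1)$ rounds.

Suppose that the restrictions $y_1$ and $y_2$ of $x$ are stored for $R_1$ and $R_2$. Consider the $s$ with $Lw(y_1)\le s<2Lw(y_1)$. In the first stage, $y_2$ suffers a collision with probability at most $1/L$. In the second, $y_1$ is inactive with probability at most $e^{-L/2}$. In the third, $y_1$ suffers a collision with probability at most $1/L$. If none of this happens, the fourth stage produces the restriction of $x$ to $N^+[R]$. ∎

## 4 How to obtain an $\mathcal S$-DAG from an algorithm

We plant a fixed point one equation at a time. Let $F$ be a random network and let $x\in[q]^V$ be uniform and independent of $F$. For $S\subseteq V$, let $F^{x,S}$ be obtained from $F$ by giving the entry $(v,x|_{N^+(v)})$ the value $x_v$ for every $v\in S$.

We show that the sets of planted equations on which the intermediate values of a successful machine depend form a union sequence. We also show that an intermediate value is unlikely to depend on a set $R$ with large $\partial(R)$.

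Let $\gamma$ be a function on the subsets of a finite set. A set $I$ is *essential* for $\gamma$ if for every $i\in I$ there is an $S\subseteq I$ with $\gamma(S)\ne\gamma(S\triangle\{i\})$. The empty set is always essential.

**Lemma 9.**

1. *If $\gamma$ is a function of $\gamma_1$ and $\gamma_2$, then every essential set for $\gamma$ is the union of an essential set for $\gamma_1$ and one for $\gamma_2$.*
2. *If $\gamma(S)$ is computed by a decision tree of depth $\tau$ with queries of the form "$i\in S$?", then $\gamma$ has at most $(2^r\tau)^r$ essential sets of size $r\geq1$.*

*Proof.* Let $I$ be essential for $\gamma$.

For the first claim, let $I_j$ be the set of elements on which the restriction of $\gamma_j$ to the subsets of $I$ depends. Then $I=I_1\cup I_2$. Moreover $\gamma_j(S)=\gamma_j(S\cap I_j)$ for all $S\subseteq I$, so $I_j$ is essential for $\gamma_j$.

For the second claim, let $|I|=r$ and $J\subsetneq I$, and run the tree on all subsets of $J$. One of these runs queries an element of $I\setminus J$, as otherwise $\gamma(S)=\gamma(S\cap J)$ for all $S\subseteq I$. So $I$ can be built from $\varnothing$ in $r$ steps, each of which adds one of at most $2^r\tau$ elements determined by the current set. ∎

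An *observable* is a function $g$ that maps each network on $D$ to a word or to blank. Let $\mu(g)$ be the probability that $g(F)$ is not blank. Given $1\le d\le\log q$, we call $g$ *shallow* if every bit of its value is computed from the binary encoding of the tables by a circuit of size $q^{O(1)}$ and depth $O(d)$. A set $R\subseteq V$ is *essential for $g$* if it is essential for the function $S\mapsto g(F^{x,S})$. This is an event depending on $F$ and $x$.

**Lemma 10.** *Let $C$ be a constant, let $g$ be shallow and let $\varnothing\ne R\subseteq V$. Then*
$$\Pr[R\text{ is essential for }g]\le(\log q)^{O(d)}\big(\mu(g)+q^{-C}\big)\,q^{-\partial(R)}.$$

*Proof.* Let $r=|R|$ and let $F'$ be another independent random network. For $S\subseteq\mathcal E$, let $\gamma(S)$ be the value of $g$ on the network that agrees with $F'$ on $S$ and with $F$ elsewhere. Let $Z$ be the number of essential sets of size $r$ for $\gamma$, and let $Y$ be the indicator of the event that $g(F)$ is not blank.

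We first show that
$$\Pr[R\text{ is essential for }g]\le q^{-\partial(R)}\,\mathbb EZ.\tag{3}$$
The event depends on $x$ only through $\xi=x|_{N^+[R]}$. This restriction determines the set $I_\xi$ of the $r$ entries planted at vertices of $R$, and the tuple $y_\xi$ of their new values. Conversely, the pair $(I_\xi,y_\xi)$ determines $\xi$. For a given $\xi$, the probability that $R$ is essential for $g$ equals
$$\Pr\big[I_\xi\text{ essential for }\gamma\ \big|\ F'|_{I_\xi}=y_\xi\big]=q^r\Pr\big[I_\xi\text{ essential for }\gamma\text{ and }F'|_{I_\xi}=y_\xi\big].$$
Since the pairs $(I_\xi,y_\xi)$ are distinct, the right-hand sides sum to at most $q^r\,\mathbb EZ$. There are $q^{r+\partial(R)}$ equally likely values of $\xi$, and (3) follows.

Next we show that
$$\mathbb EZ\le2^r\,\mathbb E[ZY].\tag{4}$$
If a set $I$ of size $r$ is essential for $\gamma$, then $\gamma(S_0)$ is non-blank for some $S_0\subseteq I$. Exchanging $F$ and $F'$ on $S_0$ preserves their joint distribution and replaces $\gamma(S)$ by $\gamma(S\triangle S_0)$. It does not affect whether $I$ is essential. Hence
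$$\Pr[I\text{ essential and }\gamma(S_0)\text{ non-blank}]=\Pr[I\text{ essential and }Y=1].$$
Summing over $S_0$ and $I$ gives (4).

It remains to bound $\mathbb E[ZY]$. We generate $F$ and $F'$ from independent random networks $G_0,G_1$ and a uniform $z\in\{0,1\}^{\mathcal E}$. The entry $e$ of $F$ is taken from $G_{z_e}$, and that of $F'$ from $G_{1-z_e}$. For fixed $G_0$ and $G_1$, the value $g(F)$ is a function $\varphi(z)$ whose bits have circuits of size $q^{O(1)}$ and depth $O(d)$. The value $\gamma(S)$ is obtained by flipping $z$ on $S$ and evaluating $\varphi$.

Let $\eta=q^{-C'}$ for a large constant $C'$, and take $p\ge(\log q)^{-O(d)}$ from Theorem 7. Let $\Lambda\subseteq\mathcal E$ contain each entry independently with probability $p$. Fixing $z$ outside $\Lambda$ is a $p$-random restriction. We apply Theorem 7 to each of the $O(\log q)$ bits of $\varphi$. Except with probability $O(\eta\log q)$, the restriction of $\gamma$ to the subsets of $\Lambda$ then has a decision tree of depth $\tau=O(\log^2q)$.

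Let $Z_\Lambda$ be the number of essential sets of size $r$ inside $\Lambda$. If the decision tree exists, then $Z_\Lambda\le(2^r\tau)^r$ by Lemma 9. In any case $Z_\Lambda\le|\mathcal E|^r=q^{O(1)}$. Since $\Lambda$ is independent of $F$ and $F'$, a sufficiently large $C'$ gives
$$p^r\,\mathbb E[ZY]=\mathbb E[Z_\Lambda Y]\le(2^r\tau)^r\mu(g)+q^{-C}.$$
Together with (3), (4) and $r\le n$, this proves the lemma. ∎

The factor $\mu(g)$ allows us to describe a machine by far more observables than it has processors, provided that few are non-blank on any one input. The next lemma is the usual simulation of PRAMs by circuits [SV84] with this additional bookkeeping.

**Lemma 11.** *For a deterministic PRAM with $P$ processors and $1\le d\le\log q$ rounds, there is a list of $q^{O(1)}$ shallow observables that contains the output and has the following properties.*

1. *Each observable is constant, or a function of at most two earlier ones, or a function of an earlier one and the value of one fixed entry.*
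2. *On every network at most $O(d^2P\log q)$ observables are non-blank.*

*Proof.* To *merge* a sequence of observables, we place them at the leaves of a balanced binary tree and add an observable for each inner node. Its value is the first non-blank value among its two children, or blank if there is none.

We start with the initial states and the initial contents of the writable cells, which are constant. For each round we add the following.

- For each processor $i$ and cell $c$, we add an observable that equals the content of $c$ if $i$ reads $c$, and is blank otherwise. It is a function of the state of $i$ and of either an earlier observable or an entry.
- For each $i$, we merge these observables over all $c$. The root is the value read by $i$. We then add the new state of $i$.
- For each $i$ and each writable cell $c$, we add the value that $i$ writes to $c$, which is blank if there is none.
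- For each writable $c$, we merge these values in the order of the processors, followed by the old content of $c$. The root is the new content of $c$.

Finally we add the output. The first property holds by construction.

At most $dP$ writable cells are ever non-blank. So the trees of one round have $O(dP)$ non-blank leaves in total, and each leaf has $O(\log q)$ ancestors. This gives the second property.

Every function of a bounded number of words has a circuit of constant depth and size $q^{O(1)}$. So does the function that selects the first non-blank value among $q^{O(1)}$ words, and every tree node is this function of the leaves below it. Each round therefore adds constant depth, and all observables are shallow. ∎

**Lemma 12.** *Let $D$ have $\mathcal S$-DAG-width $k\ge2$. For every deterministic PRAM with $P$ processors and $d\ge1$ rounds,*
$$\Pr[V\text{ is essential for the output}]\le P\,(\log q)^{O(d)}\,q^{-(k-1)}.$$

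*Proof.* The bound is trivial if $d>\log q$. Otherwise take the list from Lemma 11. Fix $F$ and $x$ such that $V$ is essential for the output. Starting with $\varnothing$, write down the essential sets of the observables in the order of the list, and stop when $V$ appears.

A constant has no non-empty essential set. The value of an entry $(v,\alpha)$ has no essential sets other than $\varnothing$ and possibly $\{v\}$. By Lemma 9, every set we write down is therefore the union of two earlier sets, or an earlier set with one vertex added. We have obtained a union sequence. By Lemma 5 it has a step of cost at least $k$. Hence some observable has an essential set $R$ with $\partial(R)\ge k-1$, and this set is non-empty.

Choose $C$ such that the list has at most $q^C$ members. By Lemma 11,
$$\sum_g\big(\mu(g)+q^{-C}\big)=O(d^2P\log q).$$
The claim follows from Lemma 10 and a union bound over all observables and the at most $2^n$ sets $R$. ∎

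*Proof of Theorem 1.* The first part follows from Lemmas 6 and 8. The second part is vacuous for $k=1$, so let $k\ge2$. By averaging, we may assume that the machine is deterministic. It suffices to show that $V$ is essential for the output with probability $\Omega(1)$. Lemma 12 then gives $(\log q)^{O(d)}=\Omega(q^\varepsilon)$, that is, $d=\Omega(\log q/\log\log q)$.

*Finding a fixed point.* We add $n$ rounds in which the first processor checks its answer, so that the output $\mathrm{out}(F)$ is always a fixed point or blank. By Lemma 6 it is a fixed point with probability $\pi\ge2^{-n}-o(1)$.

For a given $x$, the network $F^{x,V}$ is distributed as $F$ conditioned on $x$ being a fixed point, which is an event of probability $q^{-n}$. Therefore
$$\Pr[\mathrm{out}(F^{x,V})=x]=\sum_{y\in[q]^V}q^{-n}\,\frac{\Pr[\mathrm{out}(F)=y]}{q^{-n}}=\pi .$$
With probability at least $1-n/q$, the assignment $x$ satisfies none of the equations of $F$. In that case it is not a fixed point of any $F^{x,V\setminus\{v\}}$, and so it is not the output on any of these networks. Thus $V$ is essential for the output with probability at least $\pi-n/q$.

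*Deciding existence.* Let $D$ be strongly connected, and let the machine err with probability $\delta=o(1)$. Relative to the uniform distribution, $F^{x,S}$ has density $|\mathrm{Sol}(S)|/q^{\partial(S)}$. This is an average of variables $X$ as in Lemma 6, so its second moment is at most $2^n$. By the Cauchy–Schwarz inequality, the machine errs on $F^{x,S}$ with probability at most $\sqrt{2^n\delta}=o(1)$.

The network $F^{x,V}$ always has a fixed point. It therefore remains to show that, with probability $\Omega(1)$, no $F^{x,S}$ with $S\ne V$ has one.

Let $\pi_0$ be the probability that $F$ has a fixed point, and let $X^*$ be the number of fixed points of $F^{x,V}$. The density formula gives $\pi_0=\mathbb E[1/X^*]$. If $F$ has a fixed point $y$, then with probability at least $1-n/q$ the assignment $x$ differs from $y$ at every vertex. As every vertex has an out-neighbour, $y$ then reads no planted entry, and $X^*\ge2$. Hence $\pi_0\le1-\frac12\pi_0(1-n/q)$, so $\pi_0\le\frac23+o(1)$.

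Now fix $x$ and $S\ne V$. Suppose that $y$ is a fixed point of $F^{x,S}$ but not of $F$. Then the set $R\subseteq S$ of vertices at which $y$ reads a planted entry is non-empty, and $y$ agrees with $x$ on $N^+[R]$. For a given $R$ there are at most $q^{n-|R|-\partial(R)}$ candidates $y$. Each satisfies the remaining equations with probability $q^{-(n-|R|)}$. Strong connectivity gives $\partial(R)\ge1$, so such a $y$ exists with probability at most $2^n/q$.

Thus, with probability at least $\frac13-o(1)$, no $F^{x,S}$ with $S\neq V$ has a fixed point. ∎

*Proof of Corollary 2.* The first statement implies the second by Lemma 8, and the second implies the third by Lemma 6. If the third holds, then by Theorem 1 every member of $\mathcal C$ has $\mathcal S$-DAG-width at most $c+1$. ∎

## 5 Networks of directed treewidth one

We use a variant of the binary tree with edges to all ancestors, which separates DAG-width from directed treewidth in [BDH+12].

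Let $h\ge3$. Take the complete binary tree with leaves at depth $h$, directed away from the root. We call its inner vertices *branch vertices*. Replace each leaf $\ell$ by a directed path that has one vertex $(\ell,J)$ for every three-element set $J\subseteq\{0,\dots,h-1\}$ and is entered at its first vertex. Call the resulting out-tree $T_h$. The digraph $D_h$ is obtained by adding the following edges.

- Each vertex $(\ell,J)$ gets an edge to each of the three branch vertices above $\ell$ whose depth is in $J$.
- For each branch vertex $v$, follow $T_h$ from $v$ to its left child, then always to the right child, and then to the end of the path that is reached. The last vertex gets an edge to $v$, unless it already has one. This closes a cycle $C_v$.

The sets $V(C_v)\setminus\{v\}$ are pairwise disjoint, and all out-degrees are at most four.

**Lemma 13.** *The digraph $D_h$ has directed treewidth one, and its $\mathcal S$-DAG-width $k$ satisfies $h/3\le k\le h+1$.*

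*Proof.* All added edges lead to ancestors. So, for every edge $(u,u')$ of $T_h$, no other edge of $D_h$ enters the subtree rooted at $u'$. Hence $T_h$, with singleton bags and guard $\{u\}$ on each edge $(u,u')$, is an arboreal decomposition of width one in the sense of [JRST01]. Since $D_h$ has a cycle, its directed treewidth is not zero.

Building the rooted subtrees of $T_h$ from the bottom up gives a union sequence in which every set has at most $h$ out-neighbours. Thus $k\le h+1$.

Suppose that $3k<h$. In a union sequence of width $k$, take the first set $R$ with more than $k$ branch vertices. It has at most $2k$ of them. Every branch vertex $v\in R$ with $V(C_v)\not\subseteq R$ yields its own vertex of $N^+(R)$ in $V(C_v)\setminus\{v\}$. As $\partial(R)\le k$, some cycle $C_v$ lies in $R$. Then $N^+[R]$ contains all $h$ branch vertices above a leaf, so $h\le2k+k$. This is a contradiction. ∎

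**Lemma 14.** *Let $\psi$ be a 3-CNF formula with $hm$ variables and at most one satisfying assignment. There is a network of ambiguity one on $D_h$, with $q=2^{2m+3}$, that has a fixed point if and only if $\psi$ is satisfiable. Each entry can be computed in time polynomial in the size of $\psi$.*

*Proof.* Split the variables into blocks $0,\dots,h-1$ of size $m$. A *label* is an element of $\{0,1\}^m$. The value of a vertex $u$ consists of two registers. The register $y_u$ holds a label and a bit. The register $z_u$ holds a label, a bit and a flag, which is *good* or *bad*. For a branch vertex $v$ of depth $i$, we read the label of $y_v$ as an assignment to block $i$.

The registers *of the cycle $C_v$* are $y_v$ and the registers $z_u$ with $u\in V(C_v)\setminus\{v\}$. No register belongs to two cycles, and those that belong to none are set to a constant. The equations for $C_v$ are as follows.

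- Let $u\ne v$ have successor $u'$ on $C_v$. Then $z_u$ is a copy of $z_{u'}$ if $u'\neq v$, and it is $y_v$ with a good flag if $u'=v$. There is one exception. If $u=(\ell,J)$, and the $y$-labels of the three branch vertices above $\ell$ with depth in $J$ falsify a clause whose variables all lie in these blocks, then the flag is set to bad.
- Let $u$ be the successor of $v$ on $C_v$, and let $z_u$ have label $\lambda$ and bit $\beta$. Then $y_v=(\lambda,0)$ if the flag of $z_u$ is good, and $y_v=(\lambda,1-\beta)$ otherwise.

Consider a solution of a set $R\supseteq V(C_v)$. The bit of $y_v$ is copied around the cycle, and a bad flag is passed on until it reaches $v$. A bad flag would therefore force $\beta=1-\beta$. So all flags of the cycle are good and all its bits are zero. Every clause is tested at some vertex $(\ell,J)$ of $C_v$. Hence the labels of the $h$ branch vertices above $\ell$ form a satisfying assignment of $\psi$, and $v$ is one of these vertices.

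In particular, a fixed point yields a satisfying assignment. Conversely, a satisfying assignment yields a fixed point: for $v$ of depth $i$, give all registers of $C_v$ block $i$ as label, with bit zero and good flags.

To bound the ambiguity, fix $R$ and the values on $N^+(R)$. We show that all parts of a solution are determined.

- *Labels.* If $C_v$ lies in $R$, its labels are a prescribed block of the unique satisfying assignment. Otherwise, each register of $C_v$ in $R$ copies its label from the next vertex of $C_v$ outside $R$, which lies in $N^+(R)$.
- *Flags.* Given all labels, the flags are determined by going backwards along each $C_v$ from the predecessor of $v$.
- *Bits.* If $C_v$ lies in $R$, its bits are zero. Otherwise, given the flags, they are determined by going backwards from the vertices of $C_v$ outside $R$.

Thus there is at most one solution. ∎

The randomised Exponential Time Hypothesis states that, for some $\delta>0$, no randomised algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$. Calabro, Impagliazzo, Kabanets and Paturi [CIKP08] showed that it implies the same statement, with another $\delta>0$, for formulas promised to have at most one satisfying assignment.

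*Proof of Theorem 4.* Take such a formula with $\nu$ variables. For a given $h$, put $m=\lceil\nu/h\rceil$ and pad the formula to $hm$ variables, forcing the new ones to be false. Lemma 14 gives a network of ambiguity one on $D_h$. It has $q=O(2^{2\nu/h})$ and at most $2^{O(h)}q^4$ entries. By Lemma 13, the digraph has directed treewidth one and $\mathcal S$-DAG-width $k=\Theta(h)$.

For $h=\lceil\sqrt\nu\,\rceil$, the network has size $N=2^{O(\sqrt\nu)}$ and can be constructed in time $2^{O(\sqrt\nu)}$. An algorithm with running time $N^{o(\log N)}$ would thus decide the formula in time $2^{o(\nu)}$.

For constant $h$, an algorithm with running time $f(D)\,q^{o(k)}$ would decide the formula in time $O(2^{\delta_h\nu})$, including the construction, where $\delta_h\to0$ as $h\to\infty$. Both conclusions contradict the hypothesis. ∎
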